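\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,booktabs}

\def\abf{{\bf a}}
\def\dbf{{\bf d}}
\def\ebf{{\bf e}}
\def\pbf{{\bf p}}
\def\Dc{{\cal D}}
\def\Kc{{\cal K}}
\def\Qc{{\cal Q}}
\def\Sc{{\cal S}}
\def\Uc{{\cal U}}
\def\E{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{myDef}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Two-User Caching with Uncoded Placement under Nonuniform File Popularity:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit caching with uncoded placement for files of equal size and nonuniform popularity. Deng and Dong stated that, for $K=2$ users, the Modified Coded Caching Scheme (MCCS) optimized over popularity-first placements attains their lower bound on the average rate. This statement is false under their formal definition of popularity-first, which orders every cached subfile size by popularity: we give a counterexample for every number of files $N\ge3$. It becomes true, for every $N$, popularity distribution and cache size, if only the total memory given to each file is ordered. We give a short, self-contained proof of this corrected theorem, which also yields the two-user tradeoff explicitly. For two users, we show that the formal definition increases the average rate by a factor of at most $4/3$, and that this constant is sharp. Their theorem for $K$ users with distinct requests and popularity-first placement holds as stated, and we reprove it in a few lines.
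\end{abstract}

\section{Introduction}
Coded caching uses the contents of local caches as side information, so that one transmission can serve several users. The idea originates in the \emph{Coded Caching Scheme} (CCS) of Maddah-Ali and Niesen \cite{MN}. The \emph{Modified Coded Caching Scheme} (MCCS) of \cite{YMA} lowers its delivery rate by omitting the messages that become redundant when requests coincide.

For uniform file popularity, the memory-rate tradeoff under uncoded placement is known exactly \cite{WTP,YMA}. For nonuniform popularity, Sahraei, Quinton and Gastpar \cite{SQG} gave a general converse for uncoded placement and matched it for two files. The system with two users and two files was solved under full heterogeneity in \cite{CPW}. Deng and Dong \cite{DD20,DD21} considered any number of files. Their main theorem \cite[Theorem~2]{DD20} states that, for two users, the MCCS with the best \emph{popularity-first} placement attains the general lower bound, and hence that the MCCS is optimal under uncoded placement.

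The popularity-first condition comes from work on placement optimization \cite{DY,JCLC}. In \cite[Definition~1]{DD20} it is described as giving more memory to more popular files. It is then formalized by a stronger requirement, namely that every cached subfile size be ordered by popularity. The proof in \cite{DD20} adapts the converse of \cite{SQG}, regroups the coded messages by leaders, and matches the two rates on popularity-first placements. It concludes with \cite[Theorem~1]{DD20}, which asserts that the restriction to these placements does not change the lower bound. The extended version \cite{DD21} has the same definition and takes the same route.

In this paper, we show that the last step fails, so that \emph{Theorems 1 and 2 of \cite{DD20} are false as formally stated}. We therefore prove a corrected main theorem. Our results for equal-size files and uncoded placement are as follows.
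\begin{itemize}
\item For $K=2$ and any number of files, popularity distribution and cache size, the MCCS attains the general lower bound with a placement that gives at least as much memory to a more popular file. The tradeoff is the lower convex envelope of an explicit set of points (Theorem~\ref{thm:main}).
\item For $K=2$, the formal popularity-first condition deletes some of these points. This determines exactly when the original statement holds. The rate can increase as soon as there are three files, and the supremum of the loss factor is $4/3$ (Theorem~\ref{thm:gap}).
\item For any $K$ with distinct requests, the MCCS attains the popularity-first-based lower bound, as stated in \cite[Theorem~3]{DD20} (Theorem~\ref{thm:distinct}).
\end{itemize}

The simplification is to compare the rates before restricting the placement. For two users, the MCCS rate and the lower bound are the same function of the placement, so optimality of the MCCS needs no information about the minimizer. One threshold and one swap then give the ordering and the explicit tradeoff. The proofs use no external caching theorem and no optimality conditions for linear programs.

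Several ingredients are known. The converse is the acyclic index coding argument of \cite{WTP,YMA,SQG}, which we write as a counting argument. The threshold step is the level-set formula for the Lov\'asz extension \cite{Lov}; this extension was applied to the CCS rate in \cite{SLB}. Placements with one integer caching level per file appear in \cite{SQG}, and a division into fully stored, partly stored and unstored files appears in \cite{HKD}. We also claim no priority for two-user optimality as such. The paper \cite{DD21} contains a further two-user optimality result for files of unequal sizes, and \cite[Sec.~I-A]{SQG} reports an earlier one for a modified decentralized scheme, which we have not examined.

\section{System Model}\label{sec:model}
A server holds files $W_1,\ldots,W_N$ of $F$ bits each and broadcasts without errors to the users in $\Kc\triangleq\{1,\ldots,K\}$. Under \emph{uncoded placement}, each user stores the library bits at a fixed set of at most $MF$ positions, where $M\in[0,N]$.

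User $k$ then requests file $d_k$. The requests are independent with distribution $\pbf=(p_1,\ldots,p_N)$, where $p_1\ge\cdots\ge p_N$. We write $\dbf=(d_1,\ldots,d_K)$, and $\Dc=\{d_1,\ldots,d_K\}$ for the set of requested files. The server sends a message of $R(\dbf)F$ bits. From this message, $\dbf$ and its own cache, each user must recover its requested file, whatever the file contents are. We denote by $R^*(M)$ the infimum of the average rate $\E_\dbf[R(\dbf)]$ over all $F$ and all such schemes.

\section{Placement Problems for the MCCS}\label{sec:prob}
In this section, we recall the MCCS in the notation of \cite{DD20} and separate the two meanings of popularity-first.

\subsubsection{Cache Placement}
File $W_n$ is split into subfiles $W_{n,\Sc}$, $\Sc\subseteq\Kc$. Subfile $W_{n,\Sc}$ has $a_{n,|\Sc|}F$ bits and is stored by exactly the users in $\Sc$. The memory that a user spends on $W_n$ is thus
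\[
m_n(\abf)\triangleq\sum_{l=1}^K\binom{K-1}{l-1}a_{n,l}.
\]
The vector $\abf=(a_{n,l})$ is \emph{feasible} if
\begin{equation}\label{eq:feas}
\abf\succcurlyeq{\bf 0},\quad \sum_{l=0}^K\binom Kl a_{n,l}=1\ \ \forall n,\quad \sum_{n=1}^N m_n(\abf)\le M.
\end{equation}
Nonintegral lengths are handled by rounding the cached subfiles down and adding the remaining bits to $W_{n,\emptyset}$. This changes the rates below by $O(1/F)$.

\begin{myDef}\label{def:pf}
The set of \emph{popularity-first} placements, as formally defined in \cite{DD20}, is
\[
\Qc\triangleq\{\abf: a_{n,l}\ge a_{n+1,l}\text{ for all } n<N,\ 1\le l\le K\}.
\]
The set of \emph{memory-ordered} placements is
\[
\Qc^+\triangleq\{\abf: m_n(\abf)\ge m_{n+1}(\abf)\text{ for all }n<N\}.
\]
\end{myDef}
Both sets are convex, and $\Qc\subseteq\Qc^+$. The verbal description in \cite[Definition~1]{DD20} corresponds to $\Qc^+$.

\subsubsection{Content Delivery}
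The server picks a leader group $\Uc$ containing one user for each requested file. For every $\Sc$ that meets $\Uc$, it sends $C_\Sc\triangleq\bigoplus_{k\in\Sc}W_{d_k,\Sc\setminus\{k\}}$, with the shorter terms padded by zeros. The rate is
\begin{equation}\label{eq:mccs}
R_{\rm MCCS}(\dbf;\abf)=\sum_{\Sc:\,\Sc\cap\Uc\ne\emptyset}\ \max_{k\in\Sc}a_{d_k,|\Sc|-1}.
\end{equation}
User $k$ obtains a missing subfile $W_{d_k,\Sc}$ from $C_{\Sc\cup\{k\}}$, since it stores all the other terms. This proves decodability in the two cases we use. With distinct requests, every $C_\Sc$ is sent. With two users and equal requests, the only omitted message duplicates one that is sent.

\subsubsection{Cache Placement Optimization}
Definition~\ref{def:pf} leads to two problems:
\begin{align*}
\textbf{P0}:\quad V_0&\triangleq\min_{\abf\in\Qc}\ \E_\dbf[R_{\rm MCCS}(\dbf;\abf)]\quad\text{s.t. \eqref{eq:feas}},\\
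\textbf{P0}^+:\quad V_0^+&\triangleq\min_{\abf\in\Qc^+}\E_\dbf[R_{\rm MCCS}(\dbf;\abf)]\quad\text{s.t. \eqref{eq:feas}}.
\end{align*}
The first is the problem studied in \cite{DD20}, and the second is our replacement for it.

\section{The Converse Bound}\label{sec:lb}
The lower bounds of \cite{DD20} are built from
\begin{equation}\label{eq:lb}
R_{\rm lb}(\Dc;\abf)\triangleq\max_{\pi}\sum_{i=1}^{|\Dc|}\sum_{l=0}^{K-1}\binom{K-i}{l}a_{\pi(i),l},
\end{equation}
where $\pi$ ranges over the bijections $\{1,\ldots,|\Dc|\}\to\Dc$. They are
\begin{align*}
\textbf{P1}:\quad V_1&\triangleq\min_{\abf}\ \E_\dbf[R_{\rm lb}(\Dc;\abf)]\quad\text{s.t. \eqref{eq:feas}},\\
\textbf{P2}:\quad V_2&\triangleq\min_{\abf\in\Qc}\ \E_\dbf[R_{\rm lb}(\Dc;\abf)]\quad\text{s.t. \eqref{eq:feas}}.
\end{align*}
In \cite{DD20}, \textbf{P2} is written with the increasing $\pi$. This $\pi$ attains the maximum on $\Qc$, because $\binom{K-i}{l}$ is nonincreasing in $i$ and is constant for $l=0$. In our notation, Theorems~1 and~2 of \cite{DD20} assert that $V_2=V_1$ and $V_0=V_1$ for $K=2$.

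An arbitrary uncoded placement need not treat the users symmetrically. We define its \emph{profile} $\abf$ by letting $\binom Kl a_{n,l}F$ be the number of bits of $W_n$ stored by exactly $l$ users. Summing the $K$ cache constraints and using $l\binom Kl=K\binom{K-1}{l-1}$ shows that the profile is feasible.

\begin{lemma}[cf.\ \cite{SQG,DD20}]\label{lem:lb}
Let the distribution of $\dbf$ be invariant under permutations of the users. Every scheme whose uncoded placement has profile $\abf$ satisfies $\E_\dbf[R(\dbf)]\ge\E_\dbf[R_{\rm lb}(\Dc;\abf)]$. In particular, $R^*(M)\ge V_1$.
\end{lemma}
\begin{IEEEproof}
Fix $\dbf$ and a maximizing $\pi$ in \eqref{eq:lb}, and let $k_i$ be a user who requests $\pi(i)$. For a permutation $\sigma$ of $\Kc$, let $\dbf^\sigma$ be the demand in which user $\sigma(k)$ requests $d_k$. Let $T_i$ be the set of positions of $W_{\pi(i)}$ stored by none of $\sigma(k_1),\ldots,\sigma(k_i)$. These sets are disjoint, as they lie in different files.

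Set all library bits outside $\bigcup_iT_i$ to zero. The cache of user $\sigma(k_i)$ is then determined by the bits in $T_1,\ldots,T_{i-1}$. By running the decoders of $\sigma(k_1),\sigma(k_2),\ldots$ in turn, we recover all bits in $\bigcup_iT_i$ from the message for $\dbf^\sigma$ alone. These bits are arbitrary, so $R(\dbf^\sigma)F\ge\sum_i|T_i|$.

For uniformly random $\sigma$, a position of $W_{\pi(i)}$ stored by exactly $l$ users lies in $T_i$ with probability $\binom{K-i}{l}/\binom Kl$. Hence $\E_\sigma[R(\dbf^\sigma)]\ge R_{\rm lb}(\Dc;\abf)$. Averaging over $\dbf$ completes the proof, since $\dbf^\sigma$ and $\dbf$ have the same distribution.
\end{IEEEproof}

\section{The Memory-Rate Tradeoff}\label{sec:exact}
We first prove the corrected theorem for two users. We then determine the effect of the formal popularity-first condition, and finally turn to $K$ users with distinct requests.

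\subsection{Expression of the Rate for $K=2$}
For two users, the MCCS sends the uncached part of each requested file and one XOR. In \eqref{eq:lb}, every $a_{\pi(i),0}$ has coefficient $1$, and the only other nonzero term is $a_{\pi(1),1}$. Thus, for \emph{every} placement $\abf$,
\begin{equation}\label{eq:same}
R_{\rm MCCS}(\dbf;\abf)=\sum_{n\in\Dc}a_{n,0}+\max_{n\in\Dc}a_{n,1}=R_{\rm lb}(\Dc;\abf).
\end{equation}
By Lemma~\ref{lem:lb}, the MCCS run with any minimizer of \textbf{P1} is therefore optimal under uncoded placement. It remains only to describe a minimizer.

A set of files with total popularity $x$ receives at least one request with probability $g(x)\triangleq2x-x^2$. The average of \eqref{eq:same} is the convex function
\begin{equation}\label{eq:avg}
\bar R(\abf)\triangleq\sum_{n=1}^Ng(p_n)a_{n,0}+\E_\dbf\big[\max\{a_{d_1,1},a_{d_2,1}\}\big].
\end{equation}
We say that file $n$ is at \emph{level} $0$, $1$ or $2$ if $(a_{n,0},a_{n,1},a_{n,2})$ equals $(1,0,0)$, $(0,\frac12,0)$ or $(0,0,1)$, respectively. Such a file is uncached, split between the two users, or stored in full by both. A file at level $t$ uses memory $t/2$. If each file $n$ is at some level $t_n$, then
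\begin{equation}\label{eq:pure}
\bar R(\abf)=\sum_{n:\,t_n=0}g(p_n)+\frac12\,g\Big(\sum_{n:\,t_n=1}p_n\Big).
\end{equation}

For $0\le r\le s\le N$, let $\ebf^{r,s}$ be the placement with files $1,\ldots,r$ at level $2$, files $r+1,\ldots,s$ at level $1$, and the others at level $0$. Its memory and average rate are
\[
M_{r,s}\triangleq\frac{r+s}2,\qquad R_{r,s}\triangleq\sum_{n>s}g(p_n)+\frac12\,g\Big(\sum_{r<n\le s}p_n\Big).
\]
With $\lambda$ ranging over probability distributions on the pairs $(r,s)$, define
\begin{equation}\label{eq:L}
L(M)\triangleq\min_\lambda\Big\{\sum_{r,s}\lambda_{r,s}R_{r,s}:\ \sum_{r,s}\lambda_{r,s}M_{r,s}\le M\Big\}.
\end{equation}
The lower convex envelope of the points $(M_{r,s},R_{r,s})$ is nonnegative and vanishes at $M=N$. It is therefore nonincreasing and equal to $L$, and at most two pairs are needed in \eqref{eq:L}.

\subsection{Optimality of the MCCS for $K=2$}
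\begin{theorem}\label{thm:main}
For $K=2$ and any $N$, $\pbf$ and $M\in[0,N]$,
\[
V_0^+=V_1=R^*(M)=L(M).
\]
In particular, the MCCS with the best memory-ordered placement attains the lower bound \textbf{P1} and is optimal among all schemes with uncoded placement.
\end{theorem}
\begin{IEEEproof}
If $\lambda$ attains \eqref{eq:L}, then $\sum\lambda_{r,s}\ebf^{r,s}$ is feasible and lies in $\Qc^+$. By convexity of $\bar R$, its rate is at most $L(M)$. With Lemma~\ref{lem:lb}, this gives
\[
V_1\le R^*(M)\le V_0^+\le L(M).
\]
By \eqref{eq:same}, it now suffices to show that $\bar R(\abf)\ge L(M)$ for every feasible $\abf$.

\emph{Threshold.} Draw one $\tau$ uniformly from $[0,1)$. Let $\abf^\tau$ put each file $n$ at level
\begin{equation}\label{eq:round}
t_n=\begin{cases}1,&\tau<2a_{n,1},\\ 2,&\tau\ge1-a_{n,2},\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Since $a_{n,0}+2a_{n,1}+a_{n,2}=1$, the cases are disjoint and $\E_\tau[\abf^\tau]=\abf$. The mean memory of $\abf^\tau$ is thus at most $M$. Moreover, $\max\{a^\tau_{i,1},a^\tau_{j,1}\}$ equals $\frac12$ if $\tau<2\max\{a_{i,1},a_{j,1}\}$ and $0$ otherwise, so its mean is $\max\{a_{i,1},a_{j,1}\}$. By \eqref{eq:avg},
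\begin{equation}\label{eq:exact}
\bar R(\abf)=\E_\tau[\bar R(\abf^\tau)].
\end{equation}

\emph{Swap.} Suppose that $i<j$ and $t_i<t_j$. Let $P$ be the total popularity of the level-$1$ files other than $i$ and $j$. At most one of $i,j$ is at level $1$, so \eqref{eq:pure} equals $c+h_{t_i}(p_i)+h_{t_j}(p_j)$, where $c$ depends only on the other files and
\[
h_0(x)=g(x),\quad h_1(x)=\frac{g(P+x)-g(P)}2,\quad h_2(x)=0.
\]
On $[0,1-P]$, which contains $p_i$ and $p_j$, the three derivatives satisfy $2(1-x)\ge1-P-x\ge0$. Hence $h_{t_i}-h_{t_j}$ is nondecreasing there. As $p_i\ge p_j$, exchanging the levels of $i$ and $j$ does not increase the rate. It also preserves the memory.

Finitely many such exchanges sort $\abf^\tau$ into some $\ebf^{r,s}$. The distribution of the resulting pair $(r,s)$ is admissible in \eqref{eq:L}, so \eqref{eq:exact} gives $\bar R(\abf)\ge L(M)$.
\end{IEEEproof}

Theorem~\ref{thm:main} confirms the conclusion of \cite{DD20} that zero-padding costs nothing for two users under uncoded placement. It also shows that, in this setting, subfile sizes may be taken to depend on $\Sc$ only through $|\Sc|$.

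\subsection{The Loss of Popularity-First Placement for $K=2$}
In $\Qc$, storing the most popular file in full forces $a_{n,1}=0$ for all $n$, which rules out coded multicasting for all other files. To measure the effect, define $L_0(M)$ as in \eqref{eq:L}, but using only the pairs with $r=0$ or $r=s$.

\begin{theorem}\label{thm:gap}
Let $K=2$.
\begin{enumerate}
\item[(a)] For every $N\ge3$, if $\pbf=\frac1{2N-1}(N,1,\ldots,1)$ and $M=\frac{N+1}2$, then
\begin{equation}\label{eq:counter}
V_1\le\frac{(N-1)(3N-1)}{2(2N-1)^2}<\frac{N-1}{2N}\le V_0=V_2.
\end{equation}
\item[(b)] For all $N$, $\pbf$ and $M$, we have $V_0=V_2=L_0(M)$. Hence $V_0=V_1$ if and only if $L_0(M)=L(M)$, which always holds when $N\le2$.
\item[(c)] For all $N$, $\pbf$ and $M$, we have $V_0\le\frac43V_1$. No smaller constant has this property.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Throughout, $V_0=V_2$ by \eqref{eq:same}.

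(a) The placement $\ebf^{1,N}$ uses memory $M$ and has rate $\frac12(1-p_1^2)$, which is the stated upper bound on $V_1$. Now let $\abf\in\Qc$ be feasible. Both $p_n$ and $a_{n,1}$ are nonincreasing in $n$, so Chebyshev's sum inequality gives
\[
\E_\dbf\big[\max\{a_{d_1,1},a_{d_2,1}\}\big]\ge\sum_np_na_{n,1}\ge\frac1N\sum_na_{n,1}.
\]
Also, $g(p_n)\ge g(p_N)=\frac{4N-3}{(2N-1)^2}\ge\frac1N$. Since $a_{n,0}+a_{n,1}=1-m_n(\abf)$, we obtain
\[
\bar R(\abf)\ge\frac1N\sum_n(a_{n,0}+a_{n,1})\ge\frac{N-M}N=\frac{N-1}{2N}.
\]
The ratio of this bound to the bound on $V_1$ is
\begin{equation}\label{eq:ratio}
\frac{(2N-1)^2}{N(3N-1)}=1+\frac{N^2-3N+1}{N(3N-1)},
\end{equation}
which exceeds $1$ for $N\ge3$.

(b) The placements $\ebf^{0,s}$ and $\ebf^{s,s}$ lie in $\Qc$, so $V_0\le L_0(M)$ by convexity. Conversely, apply \eqref{eq:round} to a feasible $\abf\in\Qc$. The files at level $1$ form an initial segment of $1,\ldots,N$, and so do the files at level $2$. The two segments are disjoint, so one is empty. Thus $\abf^\tau$ is some $\ebf^{0,s}$ or $\ebf^{s,s}$, and \eqref{eq:exact} gives $\bar R(\abf)\ge L_0(M)$. The criterion now follows from Theorem~\ref{thm:main}. For $N=1$, no pair is excluded from $L_0$. For $N=2$, only $(1,2)$ is excluded, and its point is the midpoint of those of $(1,1)$ and $(2,2)$.

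(c) Fix $(r,s)$, and put $\beta=\sum_{r<n\le s}p_n$ and $G=\sum_{n>s}g(p_n)$, so that $R_{r,s}=G+\frac12g(\beta)$.

If $\beta\le\frac12$, replace $(r,s)$ by the equal mixture of $(r,r)$ and $(s,s)$. The memory is unchanged. Since $g(x)\le2x$, the new rate is at most $G+\beta$, whereas $R_{r,s}\ge G+\frac34\beta$.

If $\beta>\frac12$, replace $(r,s)$ by $(0,s)$. The memory does not increase. The new rate is at most $G+\frac12$, whereas $R_{r,s}\ge G+\frac38$.

In both cases the new rate is at most $\frac43R_{r,s}$. Making these replacements in an optimal $\lambda$ gives $L_0(M)\le\frac43L(M)$. The constant is sharp because \eqref{eq:ratio} tends to $\frac43$ as $N\to\infty$.
\end{IEEEproof}

\begin{Remark}
For $K=2$, the CCS rate is at least the MCCS rate, and the two agree when every $a_{n,0}$ is zero. In the instances of part (a), the CCS with $\ebf^{1,N}$ therefore beats the CCS with any feasible placement in $\Qc$. These instances thus also contradict the monotonicity of the optimal CCS placement stated in \cite[Theorem~2]{JCLC}. They likewise contradict the optimality of memory sharing between two-group placements stated in \cite{SLB}, since all such mixtures lie in $\Qc$. In both cases we refer to the arXiv versions.
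\end{Remark}

\subsection{$K$ Users with Distinct Requests}
We now condition the demand on all requests being distinct, assuming that this event has positive probability. The conditional distribution is still invariant under permutations of the users.

\begin{theorem}[{\cite[Theorem~3]{DD20}}]\label{thm:distinct}
If $d_1,\ldots,d_K$ are distinct and $\abf\in\Qc$, then $R_{\rm MCCS}(\dbf;\abf)=R_{\rm lb}(\Dc;\abf)$. Hence, under the conditional distribution, $V_0=V_2$, and no scheme whose uncoded placement has its profile in $\Qc$ has a smaller average rate.
\end{theorem}
\begin{IEEEproof}
All users are leaders, so \eqref{eq:mccs} runs over all nonempty $\Sc$. Given $\pi$, list the users so that the $i$th one requests $\pi(i)$. Exactly $\binom{K-i}{l}$ sets of size $l+1$ have the $i$th user as their first member, and each contributes at least $a_{\pi(i),l}$ to \eqref{eq:mccs}. Thus $R_{\rm MCCS}(\dbf;\abf)$ is at least the sum in \eqref{eq:lb} for every $\pi$. For the increasing $\pi$, each contribution equals $a_{\pi(i),l}$: this is trivial for $l=0$ and follows from $\abf\in\Qc$ for $l\ge1$. This proves the identity. The other claims follow by averaging and by Lemma~\ref{lem:lb}.
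\end{IEEEproof}

\section{A Numerical Example}\label{sec:num}
We work out the smallest instance of Theorem~\ref{thm:gap}(a), in which $N=3$ and $\pbf=(0.6,0.2,0.2)$. Table~\ref{tab:pts} lists the exact values of all ten points.

\begin{table}[t]
\centering
\caption{The points for $K=2$ and $\pbf=(0.6,0.2,0.2)$. Starred pairs are excluded by the popularity-first condition.}
\label{tab:pts}
\begin{tabular}{lcc@{\qquad}lcc}
\toprule
$(r,s)$&$M_{r,s}$&$R_{r,s}$&$(r,s)$&$M_{r,s}$&$R_{r,s}$\\
\midrule
$(0,0)$&$0$&$1.56$&$(1,2)^*$&$1.5$&$0.54$\\
$(0,1)$&$0.5$&$1.14$&$(1,3)^*$&$2$&$0.32$\\
$(0,2)$&$1$&$0.84$&$(2,2)$&$2$&$0.36$\\
$(1,1)$&$1$&$0.72$&$(2,3)^*$&$2.5$&$0.18$\\
$(0,3)$&$1.5$&$0.50$&$(3,3)$&$3$&$0$\\
\bottomrule
\end{tabular}
\end{table}

The corners of $L$ are $(0,1.56)$, $(1,0.72)$, $(1.5,0.5)$, $(2,0.32)$ and $(3,0)$. The envelope $L_0$ has the same corners except $(2,0.32)$. Thus $V_0>V_1$ exactly when $1.5<M<3$.

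At $M=2$, both users store $W_1$ in full, and they store complementary halves of $W_2$ and $W_3$. The server sends nothing if both request $W_1$, and half a file otherwise. The average rate is $\frac12(1-0.36)=0.32$, while the best popularity-first placement gives $1/3$. The tie $p_2=p_3$ plays no role. For $\pbf=(0.6,0.21,0.19)$ we still have $g(p_3)>1/3$, so the proof of Theorem~\ref{thm:gap}(a) again gives $V_1\le0.32<1/3\le V_0$.

\section{Conclusion}
For two users, the optimality of the MCCS under uncoded placement follows from a counting converse and the identity \eqref{eq:same}. A threshold and a swap then show that a mixture of at most two placements, each with at most three file groups, attains the tradeoff. This mixture gives at least as much memory to a more popular file, but it need not satisfy the formal popularity-first condition of \cite{DD20}. Imposing that condition can raise the two-user rate by a factor arbitrarily close to $4/3$, and never by more. The case of $K>2$ users with redundant requests is not addressed here.

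\begin{thebibliography}{12}

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp. 2856--2867, 2014.

\bibitem{YMA}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, pp. 1281--1296, 2018.

\bibitem{WTP}
K.~Wan, D.~Tuninetti, and P.~Piantanida, ``On the optimality of uncoded cache placement,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2016.

\bibitem{SQG}
S.~Sahraei, P.~Quinton, and M.~Gastpar, ``The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, pp. 7756--7770, 2019; arXiv:1808.07964.

\bibitem{CPW}
C.-H. Chang, B.~Peleato, and C.-C. Wang, ``Coded caching with full heterogeneity: Exact capacity of the two-user/two-file case,'' \emph{IEEE Trans. Inf. Theory}, 2022.

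\bibitem{DD20}
Y.~Deng and M.~Dong, ``Memory-rate tradeoff for caching with uncoded placement under nonuniform file popularity,'' arXiv:2011.08122, 2020.

\bibitem{DD21}
Y.~Deng and M.~Dong, ``Memory-rate tradeoff for caching with uncoded placement under nonuniform random demands,'' arXiv:2103.09925, 2021.

\bibitem{DY}
A.~M. Daniel and W.~Yu, ``Optimization of heterogeneous coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, pp. 1893--1919, 2020.

\bibitem{JCLC}
S.~Jin, Y.~Cui, H.~Liu, and G.~Caire, ``Structural properties of uncoded placement optimization for coded delivery,'' arXiv:1707.07146, 2017.

\bibitem{Lov}
L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983, pp. 235--257.

\bibitem{SLB}
S.~A. Saberali, L.~Lampe, and I.~F. Blake, ``Full characterization of optimal uncoded placement for the structured clique cover delivery of nonuniform demands,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, pp. 633--648, 2020; arXiv:1804.00807.

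\bibitem{HKD}
J.~Hachem, N.~Karamchandani, and S.~Diggavi, ``Coded caching for multi-level popularity and access,'' arXiv:1404.6563, 2014.

\end{thebibliography}

\end{document}
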